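# Balanced Formations of $N$ Agents With Nearly Equal Gains: An Explicit Formula and Shape Assignment From Near Synchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how heterogeneous controller gains select the balanced formation of $N\ge3$ agents. For gains within $\gamma$ of one, we give an explicit formula for the final headings. Its error is $O(\gamma)$, uniformly over initial states that satisfy a stated nondegeneracy condition. For distinct, nearly equal gains and a generic start sufficiently near synchrony, the formula shows that the final formation is approximately a Möbius image of the gains. We deduce that every balanced shape with distinct headings is reached exactly by constant gains, arbitrarily close to equal, from every non-synchronized state sufficiently near synchrony. If the gains may switch once, every such shape is reachable from almost every initial state.

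## I. Introduction

### A. Prelude

A group of unit-speed agents is balanced when its velocities sum to zero, so that its centroid is at rest. The Kuramoto-type steering law of Sepulchre, Paley and Leonard [1] stabilizes this behavior. For $N\ge4$, however, balanced formations have $N-3$ degrees of freedom besides rotation, and the stability analysis does not say which one appears.

Jain and Ghose [2] gave each agent its own gain. They computed the resulting orientation for two and three agents, where the angular separations are forced to be $\pi$ and $2\pi/3$. They left open the problem of expressing the separations of $N$ agents in terms of the gains. We solve this problem to leading order for nearly equal gains, and derive exact reachability results from the solution.

### B. Motivations

Two concerns underlie [2]: choosing a formation through the gains, and estimating the effect of unavoidable gain errors. Near synchrony, one relation governs both. For distinct gains $K_k$, the final headings $\theta_{kf}$ of any four agents satisfy

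$$
\frac{\sin\frac{\theta_{jf}-\theta_{kf}}2\,\sin\frac{\theta_{lf}-\theta_{mf}}2}{\sin\frac{\theta_{jf}-\theta_{lf}}2\,\sin\frac{\theta_{kf}-\theta_{mf}}2}
\;\longrightarrow\;
\frac{(K_j-K_k)(K_l-K_m)}{(K_j-K_l)(K_k-K_m)}. \tag{1}
$$

Here the initial spread of the headings first tends to zero along a generic direction, and the gain differences are then scaled to zero. The right side is unchanged by this scaling and does not involve the initial headings. An arbitrarily small mismatch can therefore decide the whole shape.

### C. Literature Review

Heterogeneous gains were used in [3] to choose the direction of a synchronized group. In [1], symmetric balanced patterns are selected by adding higher harmonics to the control law. We use only the first harmonic.

For equal gains, Watanabe and Strogatz [4] found $N-3$ constants of motion. Marvel, Mirollo and Strogatz [5] identified them as cross-ratios preserved by a Möbius action. Chen, Engelbrecht and Mirollo [6] showed that they determine the balanced limit, through the conformal barycenter of Douady and Earle [7]. Thus, for equal gains, the initial headings fix the final shape. Perturbations of this structure are studied in [8], [9], and networks that conserve cross-ratios are characterized in [10].

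We use the equal-gain theory together with two classical tools: Poincaré linearization [11] and the secular equation for a constrained eigenvalue problem [12]. To our knowledge, relation (1), the uniform formula behind it, and the resulting shape assignment are new.

### D. Contributions

The following results hold for every $N\ge3$.

- For gains within $\gamma$ of one, an explicit formula gives the final headings to within $O(\gamma)$, under a nondegeneracy condition. The bound does not deteriorate near synchrony (Theorem III.1). Relation (1) follows, with an error estimate (Theorem III.2).
- Every balanced shape with distinct headings is attained exactly by constant, nearly equal gains, from all non-synchronized states in a neighborhood of synchrony. The neighborhood depends on the shape and on the permitted gain mismatch (Theorem IV.1).
- With one switch of the gains, an explicit design approaches any such shape, or its mirror image, from almost every initial state as the switching time grows. If the initial state is known, the formation can be attained exactly (Theorem V.1 and Corollary V.1).

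### E. Organization

Section II sets up the model and recalls the equal-gain theory. Section III derives the formula. Section IV treats reachability by constant gains, and Section V treats one switch. Section VI concludes.

## II. System Description and Problem Formulation

### A. System Model

Agent $k$ has position $r_k\in\mathbb C$ and heading $\theta_k$, regarded as a real number. The closed-loop system of [2] is

$$
\dot r_k=e^{i\theta_k},\qquad \dot\theta_k=\omega_0+K_kf_k(\theta),\qquad f_k(\theta)=\frac1N\sum_{j=1}^N\sin(\theta_k-\theta_j). \tag{2}
$$

The centroid has velocity $p=\frac1N\sum_ke^{i\theta_k}$, and balance means $p=0$.

The constant $\omega_0$ only rotates all headings, so we set $\omega_0=0$ except in Corollary V.1. Multiplying all gains by a positive number only rescales time in the heading equations. Since $\sum_kf_k=0$, the sum $\sum_k\theta_k/K_k$ is conserved for nonzero gains [2]. We write $\theta_f=\lim_{t\to\infty}\theta(t)$ when this limit exists.

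### B. Notations

Let $\mathbf 1=(1,\dots,1)^T$, let $e_m$ be the $m$th coordinate vector, and let $\Pi$ be the orthogonal projection onto $H=\mathbf 1^\perp$. Norms are Euclidean, and scalar functions act on vectors entrywise.

The centered headings $x=\Pi\theta$ obey

$$
\dot x=Lf(x)=Lx+g(x),\qquad L=\Pi\,\mathrm{diag}(K)\big|_H,\qquad g(x)=O(|x|^3). \tag{3}
$$

The operator $L$ is symmetric, with spectrum in $[\min K_k,\max K_k]$.

Two states have the same *shape* if they agree modulo $2\pi$ after a common rotation. Agents keep their labels. A state is *collinear* if any two of its headings are equal or opposite.

For $y\in\mathbb R^N$, let $d(y)$ be the least length of an interval containing at least $N/2$ entries of $y$. We call $y$ *dispersed* if $d(y)>0$. Vectors with distinct entries are dispersed.

### C. Background

We use the following known facts about equal positive gains [4], [5], [6, Sec. 7].

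> The points $e^{i\theta_k(t)}$ are the images of their initial values under a common Möbius automorphism of the unit disc. If no heading is shared by $N/2$ or more agents, their Möbius orbit contains exactly one balanced shape, and the shape of the solution converges to it.

Identify the extended real line with the circle by $t\mapsto e^{2i\arctan t}$. Every disc automorphism is then uniquely a map $t\mapsto(t-\mu)/\sigma$, with $\sigma>0$, followed by a rotation. Hence each dispersed $y$ has a unique pair $(\mu,\sigma)$ such that the angles

$$
\vartheta_k(y)=2\arctan\frac{y_k-\mu}{\sigma}\quad\text{satisfy}\quad\sum_ke^{i\vartheta_k(y)}=0. \tag{4}
$$

Define $\Theta(y)=\Pi\vartheta(y)$. The map $\Theta$ is odd. It is unchanged by positive scaling of $y$ and by adding multiples of $\mathbf 1$. The state $\Theta(y)$ is not collinear, because a collinear balanced state has $N/2$ agents on each of two headings.

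**Lemma II.1.** The map $\Theta$ is smooth on the dispersed vectors. Suppose that $K=\mathbf 1$, that $|\theta_k(0)-\phi|<\pi$ for all $k$, and that $y=\tan\frac{\theta(0)-\phi\mathbf 1}{2}$ is dispersed. Then $\Pi\theta_f=\Theta(y)$.

*Proof.* A variation of $(\mu,\sigma)$ changes $\vartheta_k$ by $-(d\mu+\xi_k)/\sigma$, where $\xi_k=\cos\vartheta_k\,d\mu+\sin\vartheta_k\,d\sigma$. Balance gives $\sum\xi_k=0$. If the variation preserves (4) to first order, then $\sum\xi_k(d\mu+\xi_k)=0$, so every $\xi_k$ vanishes. Non-collinearity forces $d\mu=d\sigma=0$. The implicit function theorem gives smoothness.

By the facts above and conservation of $\sum\theta_k$, the limit $\theta_f$ exists and has the shape of $\vartheta(y)$. Equal headings stay equal. If $y_j<y_k$, then $0<\theta_k(t)-\theta_j(t)<2\pi$ for all $t$. The limit of this difference is congruent to $\vartheta_k-\vartheta_j\in(0,2\pi)$, and so equals it. ∎

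**Lemma II.2.** Suppose that a solution with positive gains converges to a non-collinear balanced state. Then the same is true for all nearby gains and initial states, and $\theta_f$ depends analytically on them.

*Proof.* Regard $p$ as a column vector, and put $n_k=(-\sin\theta_k,\cos\theta_k)^T$. Then

$$
\dot\theta_k=-K_kn_k^Tp,\qquad \dot p=-Ap,\qquad A=\frac1N\sum_kK_kn_kn_k^T. \tag{5}
$$

At the limit, $A$ is positive definite. Its Hermitian part is therefore uniformly positive in a complex neighborhood of the limit and the gains. In that neighborhood, $|p|$ decays at a uniform exponential rate and $|\dot\theta|\le C|p|$.

Complex solutions starting close enough thus remain in the neighborhood and converge uniformly. Their limits are holomorphic in the data. Composing with the flow over a finite time proves the claim. ∎

### D. Problem Description

We seek $\theta_f$ as a function of $K$ and $\theta(0)$, and gains that give $\theta_f$ a prescribed shape. Lemma II.2 is not enough, because its continuity is not uniform near synchrony. A group with spread $\varepsilon$ stays nearly aligned for a time of order $\log(1/\varepsilon)$, during which the effect of gain differences accumulates.

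## III. Explicit Expressions of the Final Headings

### A. Departure From Synchrony

The first lemma is a case of Poincaré linearization [11]. We include the proof because uniformity in the gains is needed.

**Lemma III.1.** There are $\rho,C>0$ with the following property. For $\max_k|K_k-1|\le\gamma\le1/8$, there is a change of coordinates $h_K$ on $\{x\in H:|x|<\rho\}$ that transforms (3) into $\dot w=Lw$. The map and its inverse are jointly analytic in the state and the gains, and

$$
|h_K(x)-x|\le C|x|^3,\qquad |h_K(x)-h_{\mathbf 1}(x)|\le C\gamma|x|^3. \tag{6}
$$

*Proof.* Allow complex $x$, and complex gains with $|K_k-1|<1/4$. Then $\|L-I\|\le1/4$. Choose $\rho$ so that $|g(x)|\le|x|/4$ for $|x|<\rho$. The flow $\Phi_t$ of (3) then satisfies $|\Phi_{-t}x|\le e^{-t/2}|x|$ for $t\ge0$. Define

$$
h_K(x)=\lim_{t\to\infty}e^{tL}\Phi_{-t}x=x-\int_0^\infty e^{tL}g(\Phi_{-t}x)\,dt.
$$

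The integrand is bounded by $Ce^{5t/4}e^{-3t/2}|x|^3$. This proves holomorphy and the first bound in (6). Cauchy's estimate in $K$ gives the second.

The definition gives $h_K(\Phi_{-t}x)=e^{-tL}h_K(x)$ for $t\ge0$. After reducing $\rho$, Cauchy's estimate in $x$ gives $\|Dh_K-I\|\le1/2$. Hence $h_K$ is injective, its image contains the ball of radius $\rho/2$, and its inverse is analytic. ∎

For $w\in H$, the points $h_K^{-1}(e^{-tL}w)$ with $t$ large lie on one trajectory of (3). Let $\Omega_K(w)$ be the forward limit of that trajectory, when it exists. By construction,

$$
\Pi\theta_f=\Omega_K\big(e^{TL}h_K(x(0))\big)\qquad\text{for }|x(0)|<\rho\text{ and every }T\in\mathbb R. \tag{7}
$$

**Lemma III.2.** Let $Q\subset H$ be a compact set of dispersed vectors, and let $\max_k|K_k-1|\le\gamma$ with $\gamma$ sufficiently small. Then $\Omega_K(w)$ exists and is balanced for all $w\in Q$, and

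$$
\Omega_K(w)=\Theta(w)+O(\gamma)
$$

uniformly on $Q$.

*Proof.* First take $K=\mathbf 1$, and put $x_t=h_{\mathbf 1}^{-1}(e^{-t}w)$. By (6), $2e^t\tan(x_t/2)\to w$, so this vector is dispersed for large $t$. Lemma II.1 and scale invariance give

$$
\Omega_{\mathbf 1}(w)=\Theta\big(2e^t\tan(x_t/2)\big).
$$

Letting $t\to\infty$ yields $\Omega_{\mathbf 1}(w)=\Theta(w)$.

Now fix one large $t$. Lemmas II.2 and III.1 show that $\Omega$ is defined, balanced and analytic near $(w,\mathbf 1)$. Compactness of $Q$ gives the uniform estimate. ∎

### B. The Formula for $N$ Agents

Suppose that the initial headings are not all equal. Let $\phi$ be the midpoint of a shortest arc containing them, and choose their real representatives in that arc. Then $|\theta_k(0)-\phi|\le\pi-\pi/N$. Let $\bar\theta_0$ be their arithmetic mean, and put

$$
y_0=\Pi\Big(2\tan\frac{\theta(0)-\phi\mathbf 1}{2}\Big),\qquad \varepsilon=|y_0|,\qquad y=e^{TL}y_0, \tag{8}
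$$

where $T\in\mathbb R$ is determined by $|y|=1$. For positive gains, $T$ exists and is unique. If $|K_k-1|\le\gamma<1$, then

$$
T\ \text{ lies between }\ \frac{\log(1/\varepsilon)}{1+\gamma}\ \text{ and }\ \frac{\log(1/\varepsilon)}{1-\gamma}. \tag{9}
$$

**Theorem III.1.** For every $N\ge3$ and $\eta\in(0,1]$, there are $\gamma_0,C>0$ such that the following holds. Suppose that $\max_k|K_k-1|\le\gamma\le\gamma_0$, and that the vector $y$ in (8) satisfies $d(y)\ge\eta$. Then the agents converge to a balanced formation, and

$$
\big|\theta_f-\bar\theta_0\mathbf 1-\Theta(y)\big|\le C\gamma. \tag{10}
$$

The constants do not depend on the initial state.

*Proof.* All constants below depend only on $N$ and $\eta$. Take $\gamma_0\le1/8$. The ball $V\subset H$ of radius $\eta/4$ about $y$ lies in the compact set

$$
Q=\{w\in H:\ 1/2\le|w|\le2,\ d(w)\ge\eta/2\}.
$$

The first two derivatives of $\Theta$ are bounded on $Q$. We first prove

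$$
\Pi\theta_f=\Theta(y)+O(\gamma). \tag{11}
$$

A small constant $\varepsilon_1$ is fixed in Cases 1 and 2, and $\gamma_0$ is reduced afterwards.

Suppose that $\varepsilon<\varepsilon_1$. The function $2\tan(\cdot/2)$ expands distances, so $|\theta_k(0)-\phi|\le\varepsilon$. Taylor expansion and (6) give

$$
x(0)=y_0+O(\varepsilon^3),\qquad h_K(x(0))=y_0+O(\varepsilon^3).
$$

Set $w=e^{TL}h_K(x(0))$. By (9),

$$
|w-y|\le C\varepsilon^{3-(1+\gamma)/(1-\gamma)}\le C\varepsilon.
$$

Thus $w\in V$ if $\varepsilon_1$ is small. Equation (7) and Lemma III.2 show that the solution balances, with

$$
\Pi\theta_f=\Theta(w)+O(\gamma). \tag{12}
$$

*Case 1: $\varepsilon<\varepsilon_1$ and $\varepsilon\le\gamma$.* Here $|w-y|\le C\gamma$, so (12) gives (11).

*Case 2: $\gamma<\varepsilon<\varepsilon_1$.* By (9), $\gamma T\le\frac87\gamma\log(1/\gamma)$, which is small. Hence $S=e^{T(L-I)}$ satisfies $\|S-I\|\le2\gamma T$. Put

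$$
u=y_0/\varepsilon,\qquad u'=h_{\mathbf 1}(x(0))/\varepsilon,\qquad u''=h_K(x(0))/\varepsilon.
$$

Then $y=Su/|Su|$, $|u-u'|\le C\varepsilon^2$ and $|u'-u''|\le C\gamma$. For small $\varepsilon_1$ and $\gamma_0$, all three points lie in the ball of radius $\eta/8$ about $y$, and $S$ maps this ball into $V$.

Lemmas II.1 and III.2 give $\Theta(u)=\Theta(u')$, since both are the equal-gain limit from $x(0)$. The map $G=\Theta\circ S-\Theta$ has derivative $O(\gamma T)$ on the smaller ball. Therefore

$$
|\Theta(Su')-\Theta(Su)|=|G(u')-G(u)|\le C\gamma T\varepsilon^2\le C'\gamma.
$$

Also, $\Theta(w)=\Theta(Su'')=\Theta(Su')+O(\gamma)$ and $\Theta(y)=\Theta(Su)$. With (12), this proves (11).

*Case 3: $\varepsilon\ge\varepsilon_1$.* The choice of $\phi$ bounds $\varepsilon$ above, so $|T|$ is bounded and $y=y_0/\varepsilon+O(\gamma)$. For small $\gamma_0$, the vector $\theta(0)-\phi\mathbf 1$ lies in the compact set

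$$
\{\xi:\ \max_k|\xi_k|\le\pi-\pi/N,\ \ d(2\tan(\xi/2))\ge\varepsilon_1\eta/2\}.
$$

Lemmas II.1 and II.2 apply uniformly on this set. They give balancing and $\Pi\theta_f=\Theta(y_0)+O(\gamma)$, which implies (11).

It remains to find the final mean heading $\bar\theta_f$. Put $\Delta x=\Pi\theta_f-x(0)$, a bounded vector with zero sum. Conservation of $\sum\theta_k/K_k$ gives

$$
(\bar\theta_f-\bar\theta_0)\sum_k\frac1{K_k}=\sum_k\Big(1-\frac1{K_k}\Big)\Delta x_k=O(\gamma).
$$

Together with (11), this is (10). ∎

**Remark III.1.** The effect of gain errors is measured by $\gamma(1+|\log\varepsilon|)$. If this quantity is small and $d(y_0/\varepsilon)\ge2\eta$, then (10) differs from the equal-gain result by at most a constant times this quantity. The next subsection treats the opposite regime.

### C. The Möbius Law

**Lemma III.3.** Let $a\in\mathbb R^N$ have distinct entries. The largest eigenvalue $\beta$ of $B=\Pi\,\mathrm{diag}(a)|_H$ is simple. It is the root of $\sum_k(\beta-a_k)^{-1}=0$ between the two largest entries of $a$. Its eigenvector $v$, given by $v_k=1/(\beta-a_k)$, satisfies

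$$
\Theta_k(v)\equiv\Theta_k(a)+\frac{2\pi}N\pmod{2\pi}. \tag{13}
$$

*Proof.* The first part is the secular equation [12]. The sum has exactly one root in each of the $N-1$ gaps between the entries of $a$. For any root $\beta$, the corresponding vector $v$ lies in $H$ and satisfies $a_kv_k=\beta v_k-1$. Hence $Bv=\beta v$. These roots account for all $N-1$ eigenvalues.

The map $t\mapsto1/(\beta-t)$ is an orientation-preserving real Möbius map. So the balanced states $\vartheta(v)$ and $\vartheta(a)$ lie in one Möbius orbit and have the same shape.

Let $a_m$ be the largest entry. Then $v_m<0$, while the other $v_k$ are positive and increase with $a_k$. Thus $\vartheta(v)$ and $\vartheta(a)-2\pi e_m$ have the same ordering, and each has range less than $2\pi$. They therefore differ by a multiple of $\mathbf 1$. Applying $\Pi$ gives (13). ∎

**Theorem III.2.** Let $a$ range over a compact set of vectors with distinct entries, and let $K_k=1+\gamma a_k$ with $\gamma>0$. There are $\delta,\Delta_0,C>0$ such that the following holds. With $y_0,\varepsilon$ from (8) and $v$ from Lemma III.3, suppose that

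$$
\alpha=\frac{\langle y_0,v\rangle}{|y_0||v|}\ne0,\qquad \Delta=\gamma+\frac{\varepsilon^{\delta\gamma}}{|\alpha|}\le\Delta_0.
$$

Then the agents balance and, with $s=\operatorname{sgn}\alpha$,

$$
|\theta_f-\bar\theta_0\mathbf 1-s\Theta(v)|\le C\Delta. \tag{14}
$$

In particular, if $(\mu,\sigma)$ is the pair that (4) assigns to the gain vector $K$, then modulo $2\pi$,

$$
\theta_{jf}-\theta_{kf}=2s\left(\arctan\frac{K_j-\mu}{\sigma}-\arctan\frac{K_k-\mu}{\sigma}\right)+O(\Delta). \tag{15}
$$

*Proof.* On the compact set, the gap between the two largest eigenvalues of $B$ is at least some $2\delta>0$. Likewise, $d(v/|v|)\ge2\eta$ for some $\eta\in(0,1]$.

For small $\Delta_0$ we have $\varepsilon<1$, and (9) gives $T\ge\frac12\log(1/\varepsilon)$. Since $L=I+\gamma B$, the vector $y$ is a positive multiple of $e^{\gamma TB}y_0$. Its angle with $sv$ is acute, with tangent at most

$$
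e^{-2\delta\gamma T}/|\alpha|\le\varepsilon^{\delta\gamma}/|\alpha|.
$$

Hence $y=sv/|v|+O(\Delta)$, and $d(y)\ge\eta$ when $\Delta_0$ is small. Theorem III.1 gives (14). Equation (15) follows from (13) and $\Theta(a)=\Theta(K)$. ∎

Relation (1) follows from (15) and the identity

$$
\sin(\arctan t-\arctan t')=\frac{t-t'}{\sqrt{(1+t^2)(1+t'^2)}}.
$$

**Example III.1.** Let $N=4$ and $K_1<K_2<K_3<K_4$. In the limit $\Delta\to0$, agents 1 and 3 are opposite, as are agents 2 and 4. The angle $\chi$ between agents 1 and 2 satisfies

$$
\sin^2\frac\chi2=\frac{(K_2-K_1)(K_4-K_3)}{(K_3-K_1)(K_4-K_2)}.
$$

Equally spaced gains give $\chi=60^\circ$.

**Example III.2.** For $K_k=1+\gamma\tan\frac{(2k-N-1)\pi}{2N}$, the limiting separations in (15) are multiples of $2\pi/N$. These gains select the splay formation without higher harmonics.

## IV. Reachable Shapes

We now correct the $O(\Delta)$ error by adjusting the gains.

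**Theorem IV.1.** Let $N\ge3$, let $\theta^*$ be a balanced state with pairwise distinct headings, and let $\bar\gamma\in(0,1)$. There is $\varepsilon_0>0$ with the following property. If the initial headings lie in an arc of length $\varepsilon_0$ and are not all equal, then there are constant gains with $|K_k-1|<\bar\gamma$ for which $\theta_f$ has exactly the shape of $\theta^*$.

*Proof.* Let agent $m$ have a smallest initial heading in the arc. There are finitely many choices of $m$, so it suffices to find $\varepsilon_0$ for each.

*Step 1: Fixing the sign $s$.* The vector $y_0$ has zero sum and smallest entry $y_{0,m}$. Its positive entries sum to at most $(N-1)|y_{0,m}|$, which gives $|y_0|\le N|y_{0,m}|$. For $n=-\Pi e_m/|\Pi e_m|$, it follows that $\langle y_0,n\rangle\ge|y_0|/N$.

Let $\mathcal C$ be the open cone of vectors $u\in H$ with distinct entries and $\big|u/|u|-n\big|<1/(2N)$. Every $u\in\mathcal C$ satisfies

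$$
u_m<0<u_k\quad(k\ne m),\qquad \frac{\langle y_0,u\rangle}{|y_0||u|}\ge\frac1{2N}. \tag{16}
$$

Rotate $\theta^*$ and represent it in $(-\pi,\pi)^N$ with $\theta^*_m$ just above $-\pi$. As $\theta_m^*\downarrow-\pi$, the $m$th entry of $\tan(\theta^*/2)$ tends to $-\infty$ and the others stay bounded. We can therefore fix the rotation so that $\Pi\tan(\theta^*/2)\in\mathcal C$. Write $\theta^*=x^*+b\mathbf 1$ with $x^*\in H$.

*Step 2: A family of gains.* Near the non-collinear point $x^*$, the balanced states in $H$ form a manifold $\mathcal S$ of dimension $N-3$. Indeed, the vectors $n_k$ in (5) span the plane, and the derivative of $p$ vanishes on $\mathbf 1$.

For $x$ in a small closed coordinate ball $D\subset\mathcal S$ centered at $x^*$, define

$$
u(x)=\Pi\tan\frac{x+b\mathbf 1}{2}\in\mathcal C,\qquad a_k(x)=-\frac1{u_k(x)},\qquad K(x)=\mathbf 1+\gamma a(x). \tag{17}
$$

Because $x+b\mathbf 1\in(-\pi,\pi)^N$ is balanced, (4) gives $\Theta(u(x))=x$.

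The entries of $a(x)$ are distinct, only $a_m(x)$ is positive, and $\sum_k1/a_k(x)=0$. Lemma III.3 therefore gives $\beta=0$ and $v=u(x)$. By (16), $\alpha\ge1/(2N)$.

*Step 3: Exact correction.* Let $F(x)=\Pi\theta_f$ be the outcome of the gains $K(x)$ from the given initial state. For small $\gamma$ and then small $\varepsilon_0$, Theorem III.2 shows that $F(x)$ is balanced and

$$
\sup_{x\in D}|F(x)-x|\le C\big(\gamma+2N\varepsilon^{\delta\gamma}\big).
$$

Choosing first $\gamma$ and then $\varepsilon_0$, we make this bound as small as we wish, while keeping $|K_k(x)-1|<\bar\gamma$. Then $F(D)$ lies in the coordinate chart, and $F$ is continuous by Lemma II.2.

In the chart, take $x^*=0$ and $D=\{|\xi|\le r\}$. We may assume $|\xi-F(\xi)|\le r$ on $D$. By Brouwer's theorem, the map $\xi\mapsto\xi-F(\xi)$ has a fixed point. At that point $F=x^*$, as required. For $N=3$, the chart is a single point and the conclusion is immediate. ∎

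**Remark IV.1.** For $N\ge4$, no gain tolerance, however tight, keeps the final shape close to its equal-gain value for all initial states. Sufficiently near synchrony, errors within that tolerance produce any given balanced shape with distinct headings.

In general, some restriction on the initial state is necessary for positive gains, as the next result shows.

**Proposition IV.1.** Let $\theta^\circ$ be balanced, with no two headings equal or opposite. There is $C>0$ such that, for every initial state sufficiently near $\theta^\circ$ and all positive gains,

$$
|\theta(t)-\theta(0)|\le C|p(0)|\qquad(t\ge0).
$$

*Proof.* Label the agents so that $K_1\ge K_2\ge\dots\ge K_N$. Near $\theta^\circ$, any two of the vectors $n_k$ are uniformly independent. Thus (5) gives $\frac{d}{dt}|p|\le-\nu K_2|p|$, with $\nu>0$ independent of the gains.

For $k\ge2$ we have $|\dot\theta_k|\le K_2|p|$, so $\theta_k$ changes by at most $|p(0)|/\nu$. The identity $e^{i\theta_1}=Np-\sum_{k\ge2}e^{i\theta_k}$ and continuity then bound the change of $\theta_1$ by a multiple of $|p(0)|$. For a sufficiently close initial state, these bounds keep the solution in the neighborhood where they hold. ∎

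## V. General Initial Headings: One Switch

Negative gains synchronize the group, which supplies the initial condition needed above. They also bring it to synchrony along the eigenvector of Lemma III.3, even when they are far from equal.

**Theorem V.1.** Let $a$ have distinct entries, and let $c>\max_ka_k$. Apply the gains

$$
K_k=a_k-c\quad(0\le t<\tau),\qquad K_k=1+\gamma a_k\quad(t\ge\tau). \tag{18}
$$

There are $\gamma_0,\delta,C>0$ such that, for almost every initial state, there exist $s\in\{\pm1\}$, $\theta_c\in\mathbb R$ and $C_0>0$ with the following property. For $0\le\gamma\le\gamma_0$ and all sufficiently large $\tau$, the agents balance, and modulo $2\pi$,

$$
\theta_{kf}=\theta_c+s\Big(\Theta_k(a)+\frac{2\pi}N\Big)+E_k,\qquad |E_k|\le C\gamma+C_0e^{-\delta\tau}. \tag{19}
$$

*Proof.* We first follow the negative-gain system for all time.

*Step 1: Synchronization* (compare [3]). With $U=\frac N2|p|^2$, the system is $\dot\theta=\mathrm{diag}(|K_k|)\nabla U$. If $p(0)\ne0$, LaSalle's principle gives convergence, modulo rotation, to one of the finitely many collinear states with $p\neq0$.

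Unless that state is synchronized, some agent $k$ points opposite to $p$, and there

$$
\partial^2U/\partial\theta_k^2=1/N+|p|>0.
$$

The Jacobian is similar to a symmetric matrix congruent to the Hessian of $U$, so it has a positive eigenvalue. By the center-stable manifold theorem [13], the states converging to this equilibrium form a null set. Hence almost every solution synchronizes. After adjusting the real representatives of the headings, we have $x(t)\to0$.

*Step 2: Direction of approach.* Here $L=B-cI$ has the simple largest eigenvalue $\lambda=\beta-c<0$, with eigenvector $v$. For small real or complex $x(0)$,

$$
\frac d{dt}|x|\le\lambda|x|+C|x|^3.
$$

This gives exponential decay, and Gronwall's inequality then gives $|x(t)|\le C|x(0)|e^{\lambda t}$. Therefore

$$
\ell(x(0))=\lim_{t\to\infty}e^{-\lambda t}v^Tx(t)=v^Tx(0)+\int_0^\infty e^{-\lambda t}v^Tg(x(t))\,dt
$$

is analytic near zero, with $\ell(x)=v^Tx+O(|x|^3)$. Its real zero set is null, as are the preimages of that set under the integer-time flow maps. We may thus assume $\ell\ne0$ once the solution is near synchrony. Put $s=\operatorname{sgn}\ell$.

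Fix $\delta>0$ smaller than both $|\lambda|$ and the gap between the two largest eigenvalues of $B$. By variation of constants, the component of $x(t)$ orthogonal to $v$ is $O(e^{(\lambda-\delta)t})$. Also $|\dot\theta|=O(e^{\lambda t})$. Hence, for some $\theta_c$,

$$
\frac{x(\tau)}{|x(\tau)|}=\frac{sv}{|v|}+O(e^{-\delta\tau}),\qquad \theta(\tau)=\theta_c\mathbf 1+O(e^{-\delta\tau}).
$$

*Step 3: Balancing.* Apply (8) to the state at time $\tau$. Then $y_0=x(\tau)+O(|x(\tau)|^3)$, and $T>0$ for large $\tau$. Since $\gamma\ge0$, the operator $e^{T(I+\gamma B)}$ does not increase an acute angle with $sv$. Thus $y=sv/|v|+O(e^{-\delta\tau})$. Theorem III.1 and (13) give (19). ∎

**Remark V.1.** For $\gamma>0$, the second stage is equivalent, after rescaling time, to $K_k=a_k+1/\gamma$. Each agent can therefore keep a fixed offset $a_k$, while one broadcast changes the common part of the gain from $-c$ to $1/\gamma$.

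**Corollary V.1.** Let $\theta^*$ be balanced, with pairwise distinct headings.

1. Rotate $\theta^*$ into $(-\pi,\pi)^N$, and use (18) with $a_k=\tan(\theta_k^*/2)$ and $\gamma=0$. For almost every initial state, the final shape tends to that of $\theta^*$ or of $-\theta^*$, exponentially as $\tau\to\infty$.
2. For almost every initial state, the gains and $\omega_0$ can be chosen, with one switch, so that $\theta_f\equiv\theta^*\pmod{2\pi}$ exactly. If only the shape is prescribed, $\omega_0=0$ suffices throughout.

*Proof.* In part 1, $\vartheta(a)=\theta^*$, so (19) gives the claim.

For part 2, start with $K_k=-1$ for all $k$. Step 1 above does not require distinct gains. Hence almost every solution eventually lies in an arc of length $\varepsilon_0$, and it cannot become exactly synchronized in finite time. At such a time $\tau>0$, switch to the gains of Theorem IV.1. This gives the required shape. Using a constant $\omega_0$ before the switch, and zero afterwards, rotates the final formation by $\omega_0\tau$, which can be any angle. ∎

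The gains in part 1 do not depend on the initial state. The mirror ambiguity is then unavoidable, because the heading equations are invariant under $\theta\mapsto-\theta$.

## VI. Conclusions

For nearly equal gains and nondegenerate data, the balanced formation of $N$ agents is given, to within $O(\gamma)$, by a matrix exponential followed by a Möbius map. Sufficiently near synchrony, its shape generically depends on the gains alone, up to reflection and a small error. This allows exact assignment of every balanced shape with distinct headings: by constant gains near synchrony, and with one switch from almost every state.

Our constants depend on $N$. The neighborhood constructed in Theorem IV.1 depends on the target and is exponentially small in $1/\gamma$. We have not obtained a formula for widely differing positive gains, nor described the exact constant-gain reachable set from a general initial state.
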